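# The asymptotic satisfiability threshold of random signed $k$-SAT with intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interval $k$-SAT ($k$-iSAT), the variables range over $[0,1]$ and a literal asks a variable to lie in an interval. For uniformly random intervals, we prove that random $k$-iSAT has a limiting satisfiability threshold $c_k$ for every $k\ge2$, that $c_2=3/2$, as conjectured by Ballerstein and Theis, and that
$$c_k=2^{k-1}\bigl(\ln k+\ln\ln k+\ln\tfrac{\pi}{2}+o(1)\bigr)\qquad(k\to\infty).$$
More precisely, for large $k$ we determine $c_k$ up to a relative error of $e^{-k^{1/3}}$. We reach the same precision for random regular signed SAT, uniformly in the number of truth values. The lower bound comes from the second moment of a weighted Euler characteristic of the set of solutions.

## 1. Introduction

A *signed literal* is a condition $\mathtt x\in I$, where $\mathtt x$ is a variable and $I$ is a subset of its domain. A *$k$-clause* is a disjunction of $k$ literals, and a *formula* is a conjunction of clauses. When the domain is $[0,1]$ and the sets $I$ are intervals, the satisfiability problem is called *$k$-iSAT*. When every interval contains $0$ or $1$, it is called *regular* signed $k$-SAT. These problems come from many-valued logic; see [7] for a survey and [11] for their complexity.

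The basic question about a random formula with $n$ variables and $cn$ clauses is for which $c$ it is satisfiable. For regular 3-SAT with $v$ truth values, Manyà, Béjar and Escalada-Imaz [21] observed a threshold experimentally, and Béjar and Manyà [8] suggested that it grows logarithmically in $v$. Laus and Theis [20] proved an upper bound of order $k2^k$ that does not depend on $v$. They also found the threshold for $k=2$ and $v=\infty$.

Ballerstein and Theis [5] studied uniformly random intervals. They gave an algorithm for 3-iSAT that succeeds with high probability when $c\le2.3$. They showed that 2-iSAT is satisfiable with high probability when $c<3/2$, and conjectured that this is sharp. They also asked for an upper bound for 3-iSAT, and whether a threshold exists for $k\ge3$. To our knowledge, even its order of magnitude in $k$ was unknown.

Much more is known for classical $k$-SAT. The threshold was located with increasing precision for large $k$ in [2, 3, 13, 14]. Its existence for every $k$ was proved by Carenini [10], with another proof in [22], and its value was determined by Achlioptas and Vorobyev [4]. These results concern Boolean variables.

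**In this paper** we prove that the threshold of random $k$-iSAT exists for every $k\ge2$ and every nontrivial distribution of intervals, and we determine it for $k=2$. For large $k$, in the uniform and the regular model, we locate it up to a relative error smaller than every power of $1/k$. For uniform intervals it is asymptotic to $2^{k-1}\ln k$. For regular formulas it is
$$2^k\Bigl(\ln\bigl[v(1-k^{-k/v})\bigr]+o(1)\Bigr)\qquad(k\to\infty),$$
uniformly in $v$. Thus, for large $k$, the logarithmic growth suggested in [8] holds until $v$ is of order $k\ln k$, and then stops.

The main idea is to apply the second moment method to a random variable that can be negative. We subdivide $[0,1]^n$ into cells and count the satisfying cells with alternating signs. A nonzero count certifies satisfiability, and the count does not overweight large boxes of solutions.

**The paper is organized as follows.** Section 2 states the results and proves the upper bound. Section 3 contains the one-dimensional estimates behind the lower bound. Section 4 settles 2-iSAT. Section 5 proves that the threshold exists, and that an exponentially small lower bound on the probability of satisfiability is enough to locate it approximately. Section 6 supplies that bound and completes the proofs. Section 7 lists open questions. Two arguments are deferred to the appendix.

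**Conventions.** Constants in $O(\cdot)$ and $\asymp$, and constants called $C$ or $\kappa$, are positive and absolute unless a subscript says otherwise. "Whp" refers to $n\to\infty$ with all other parameters fixed. We write $\mathrm{Po}(a)$ for the Poisson law with mean $a$.

## 2. The threshold of random $k$-iSAT

### 2.1. The random model

Let $I$ be a random nonempty closed subinterval of $[0,1]$, and let $p$ be the probability that two independent copies of $I$ are disjoint. We always assume $p>0$. A random formula of *density* $c$ consists of $\lfloor cn\rfloor$ independent clauses. Each has $k$ distinct, uniformly chosen variables and $k$ independent copies of $I$. We are mainly interested in two cases.

- In the **uniform model** [5], $I$ is spanned by two independent uniform points of $[0,1]$. Here $p=1/3$.
- In the **regular model with $v$ truth values** [20], $I$ is $[0,a]$ or $[1-a,1]$, with probability $1/2$ each. For $2\le v<\infty$, the number $a$ is uniform on $\{0,\frac1{v-1},\dots,\frac{v-2}{v-1}\}$, and $p=\frac{v}{4(v-1)}$. For $v=\infty$, it is uniform on $[0,1]$, and $p=1/4$. The case $v=2$ is classical $k$-SAT.

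We call $c_k$ the *threshold* if the formula is whp satisfiable for each $c<c_k$ and whp unsatisfiable for each $c>c_k$.

In the proofs, a *random $j$-clause* consists of $j$ independent literals, so a variable may repeat. Let $P_n(c)$ be the probability that $\mathrm{Po}(cn)$ random $k$-clauses are satisfiable. With probability bounded away from zero as $n\to\infty$, no clause repeats a variable. Conditioning on this event, and using monotonicity in the number of clauses, shows that whp statements about $P_n$ carry over to the model above, up to an arbitrarily small change of $c$.

### 2.2. Statement of the results

Let $Z(\lambda)$ be the probability that $\mathrm{Po}(\lambda)$ independent copies of $I$ have a common point. Put $L(\lambda):=-\ln Z(\lambda)$ and
$$c_k^*:=\frac{(k-1)^{k-1}}{k^k}\,\inf_{\lambda>0}\frac{\lambda^k}{L(\lambda)^{k-1}}.\tag{1}$$
As we shall see in Section 3.1,
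$$e^{\lambda/2}Z(\lambda)=\begin{cases}e^{-\lambda/2}+\lambda\int_{-1/2}^{1/2}e^{-2\lambda u^2}\,du&\text{(uniform)},\\[2pt] 1+(v-1)\bigl(1-e^{-\lambda/(2(v-1))}\bigr)&\text{(regular, }v<\infty),\\[2pt] 1+\lambda/2&\text{(regular, }v=\infty).\end{cases}\tag{2}$$

**Theorem 1.** *For every distribution of intervals with $p>0$ and every $k\ge2$, the threshold $c_k$ exists and $c_k\le c_k^*$. Moreover, $c_2=c_2^*=1/(2p)$.*

In the uniform model this gives $c_2=3/2$, which is the conjecture of [5]. Taking $\lambda=3$ gives $c_3<8.04$.

In the regular model it gives $c_2=2-2/v$. The value $2-2^{-\ell}$ conjectured in [20] for $v=2^\ell+1$ is therefore too large for $1\le\ell<\infty$. Taking $\lambda=4$ gives $c_3<11.7$ for all $v$, compared with $36.1$ in [20].

Our main result is that the upper bound is almost exact for large $k$.

**Theorem 2.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, in the uniform model and in the regular model with any $2\le v\le\infty$,*
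$$\bigl(1-e^{-k^{1/3}}\bigr)\,c_k^*\;\le\;c_k\;\le\;c_k^*.$$
*As $k\to\infty$, we have*
$$c_k=2^{k-1}\bigl(\ln k+\ln\ln k+\ln\tfrac\pi2+o(1)\bigr)\tag{3}$$
*in the uniform model. In the regular model we have, uniformly in $v$,*
$$c_k=2^k\Bigl(\ln\bigl[v(1-k^{-k/v})\bigr]+o(1)\Bigr),\tag{4}$$
*where the square bracket means $k\ln k$ if $v=\infty$.*

### 2.3. Comparison to methods for classical SAT

The upper bound uses the interpolation method of [15, 25], in the form for satisfiability probabilities due to Bayati, Gamarnik and Tetali [6]. For $v=2$, the quotient in (1) is a limiting case of the quotient minimized in [4].

The existence proof follows the scheme of [10, 22], which builds on [1, 6]. One deletes a variable and compares short clauses with long ones. In [10, 23, 24], the two values of the deleted variable give two independent chances to satisfy the formula, which squares a failure probability. General intervals offer no such pair of values. Lemma 10 provides a substitute.

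Weighted second moments go back to Achlioptas and Peres [3], and the combination of a weak second moment bound with concentration to Frieze [16]. Alternating sums have been used to estimate numbers of solution clusters [18], and mean Euler characteristics have been computed for continuous constraint problems [17]. We know of no earlier satisfiability bound obtained from the second moment of such a sum.

### 2.4. Proof of the upper bound

Let $S\subseteq[0,1]^n$ be the solution set of a formula. We say that $S$ *survives* a collection of clauses if some point of $S$ satisfies all of them. Let $\mathrm{sur}_j(S,a)$ be the probability that $S$ survives $\mathrm{Po}(a)$ random $j$-clauses.

**Lemma 3.**

*(a) If $aQ^i\le\varepsilon+bQ^j$ for all $Q\in[0,1]$, then $\mathrm{sur}_j(S,b)\le e^\varepsilon\,\mathrm{sur}_i(S,a)$.*

*(b) $P_{n+n'}(c)\ge P_n(c)P_{n'}(c)$.*

*Proof.* For $S\ne\emptyset$, let $Q(S)$ be the probability that a random literal is false throughout $S$. A clause is false throughout $S$ exactly when each of its literals is. For a random $j$-clause this has probability $Q(S)^j$.

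(a) Let $S_t$ be the set of points of $S$ that satisfy $\mathrm{Po}((1-t)a)$ random $i$-clauses and $\mathrm{Po}(tb)$ random $j$-clauses. Differentiating the Poisson weights gives
$$\frac d{dt}\mathbf P[S_t\ne\emptyset]=\mathbf E\Bigl[\mathbf 1[S_t\neq\emptyset]\bigl(aQ(S_t)^i-bQ(S_t)^j\bigr)\Bigr]\le\varepsilon\,\mathbf P[S_t\ne\emptyset].$$
Integrate from $0$ to $1$.

(b) Take $\mathrm{Po}(tc(n+n'))$ clauses on all variables, $\mathrm{Po}((1-t)cn)$ on the first $n$, and $\mathrm{Po}((1-t)cn')$ on the last $n'$. Define $Q_1,Q_2$ like $Q$, using literals from the two parts. Then $(n+n')Q=nQ_1+n'Q_2$. The derivative of the probability of satisfiability is the expectation, over satisfiable formulas, of $c\bigl(nQ_1^k+n'Q_2^k-(n+n')Q^k\bigr)$. This is nonnegative by convexity. ∎

**Proposition 4.** *If $c>c_k^*$, then $P_n(c)\to0$.*

*Proof.* We have
$$G:=\max_{Q\ge0}\,(\lambda Q-cQ^k)=(k-1)\Bigl(\frac{\lambda^k}{k^kc}\Bigr)^{1/(k-1)}.$$
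The cube survives $\mathrm{Po}(\lambda n)$ unit clauses with probability $Z(\lambda)^n$. So Lemma 3(a) gives $P_n(c)\le e^{n(G-L(\lambda))}$. If $c>c_k^*$, then $G<L(\lambda)$ for some $\lambda$. ∎

## 3. Computations for random intervals

This section concerns only the uniform and regular models.

### 3.1. Cells

Fix an integer $d\ge1$, with $d=v-1$ in the regular model with finite $v$. The *cells* of $[0,1]$ are the *vertices* $i/d$ for $0\le i\le d$, denoted simply by $i$, and the *edges* $i^-:=[\frac{i-1}d,\frac id]$ for $1\le i\le d$. Let $\operatorname{sg}(x)$ be $1$ for a vertex and $-1$ for an edge. For an interval $J$,
$$\chi(J):=\sum_{x\subseteq J}\operatorname{sg}(x)$$
equals $1$ if $J$ contains a vertex, and $0$ otherwise.

For cells $x,y$, define
$$\varphi(x):=\mathbf P[x\not\subseteq I]-\tfrac12,\qquad\varphi(x,y):=\mathbf P[x\not\subseteq I,\ y\not\subseteq I]-\tfrac12,$$
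$$D(x,y):=\tfrac12\bigl(\varphi(x)+\varphi(y)\bigr)-\varphi(x,y)=\tfrac12\,\mathbf P[I\text{ contains exactly one of }x,y].$$
For $i\ge1$, let $a_i$ be the probability that $i$ is the leftmost vertex of $I$. Then $\varphi(i^-)=\varphi(i)+a_i$. For vertices $i,j$ at distance $s=|i-j|/d$, direct computation gives:

| model | $\varphi(i)$ | $D(i,j)$ | $a_i$ |
|---|---|---|---|
| uniform | $2(i/d-1/2)^2$ | $s(1-s)$ | $2(1-i/d)/d$ |
| regular | $0$ | $s/2$ | $1/(2d)$ |

In particular, $\varphi(x)\ge0$ for every cell $x$. For complex $\xi,\mu$, put
$$W(x,y):=\exp\bigl(-\xi\varphi(x)-\bar\xi\varphi(y)+\mu\varphi(x,y)\bigr),$$
$$N(\xi):=\sum_x\operatorname{sg}(x)e^{-\xi\varphi(x)},\qquad K(\xi,\mu):=\sum_{x,y}\operatorname{sg}(x)\operatorname{sg}(y)W(x,y).$$
Note that $K(\xi,0)=|N(\xi)|^2$.

Let $J$ be the intersection of $[0,1]$ with $\mathrm{Po}(\lambda)$ copies of $I$. The probability that $J$ contains a vertex is $Z_d(\lambda):=\mathbf E\chi(J)=e^{-\lambda/2}N(\lambda)$. Pairing $i$ with $i^-$ gives
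$$N(\lambda)=\sum_{i=0}^dw_ie^{-\lambda\varphi(i)},\qquad w_0:=1,\quad w_i:=1-e^{-\lambda a_i}\ \ (i\ge1).\tag{5}$$
For finite $v$ we have $Z_d=Z$. In the two continuous models, $J$ is almost surely empty or of positive length. Hence $Z_d\to Z$ as $d\to\infty$, uniformly for bounded $\lambda$. Formula (2) now follows from (5).

**Standing assumptions.** In the rest of this section, $k\ge k_0$ and, in the regular model, $v\ge v_0$, where $k_0$ and $v_0$ are large absolute constants. We take $\lambda\in[k,k^2]$ and write $N=N(\lambda)$. In the continuous models we fix $d\ge k^4$ so large that
$$|\ln Z_d(\lambda)-\ln Z(\lambda)|\le2^{-k}\qquad\text{for all }\lambda\in[k,k^2].\tag{6}$$
Then $N\asymp\sqrt\lambda$ in the uniform model and $N\asymp\min(d,\lambda)$ in the regular model. In particular $N=O(\lambda)$, and we may assume that $N$ exceeds any given absolute constant.

### 3.2. Pairs of cells

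**Lemma 5.** *We have $K(\lambda,\lambda)=N(\lambda)$ and $\partial_\mu K(\lambda,\lambda)=-N'(\lambda)$.*

*Proof.* Expanding the square gives $\mathbf E\chi(J)^2=e^{-\lambda/2}K(\lambda,\lambda)$. Since $\chi^2=\chi$, the first identity follows.

Take one more independent interval $I$. The variable
$$\eta:=\chi(J)-\chi(J\cap I)=\sum_{x\subseteq J,\ x\not\subseteq I}\operatorname{sg}(x)$$
also takes only the values $0$ and $1$. We have $\mathbf E\eta=e^{-\lambda/2}(N/2-N')$ and $\mathbf E\eta^2=e^{-\lambda/2}(K/2+\partial_\mu K)$. Equating these gives the second identity. ∎

Write $K=\sum_{i,j}K_{ij}$, where $K_{ij}$ collects the terms with $x\in\{i,i^-\}$ and $y\in\{j,j^-\}$. For $1\le i<j$, let $a_{ij}\in[0,a_i]$ be the probability that $I$ has leftmost vertex $i$ and misses $j$. An interval containing $i$ contains $j$ if and only if it contains $j^-$. An interval with leftmost vertex $j$ misses $i$. Therefore
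$$K_{ij}=\bigl(1-e^{-\xi a_i+\mu a_{ij}}\bigr)\bigl(1-e^{-(\bar\xi-\mu)a_j}\bigr)W(i,j)\qquad(i<j).\tag{7}$$
The first factor is omitted if $i=0$, and the case $i>j$ is symmetric. On the diagonal, $K_{00}=W(0,0)$ and
$$K_{ii}=\bigl(1-e^{-\xi a_i}-e^{-\bar\xi a_i}+e^{-(\xi+\bar\xi-\mu)a_i}\bigr)W(i,i)\qquad(i\ge1).\tag{8}$$

For $\rho\ge0$, put $\Gamma(\rho):=N\bigl(1+\min(N,1/\rho)\bigr)$.

**Lemma 6.** *If $\operatorname{Re}\mu=\rho\lambda\ge0$ and $\operatorname{Re}(\xi-\mu/2)\ge\lambda/8$, then*
$$|K(\xi,\mu)|\le C\Bigl(\frac{|\xi|+|\mu|}\lambda\Bigr)^2\,\Gamma(\rho).$$

*Proof.* Let $M:=(|\xi|+|\mu|)/\lambda\ge1/8$ and $\mu_0:=\lambda\min(\rho,1/4)$. Since $\varphi(x)$, $\varphi(y)$ and $D(x,y)$ are nonnegative,
$$|W(x,y)|\le W_0(x,y):=\exp\Bigl(-\tfrac\lambda8\bigl(\varphi(x)+\varphi(y)\bigr)-\mu_0D(x,y)\Bigr).$$
Replacing $i$ by $i^-$ raises $\varphi$ by $a_i$ and changes $D$ by at most $a_i/2$, so it does not increase $W_0$. Thus every term of $K_{ij}$ has modulus at most $W_0(i,j)$.

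Put $g_0:=1$ and $g_i:=\min(1,\lambda/d)$ for $i\ge1$. Apply the inequality $|1-e^z|\le\min(2,|z|)\max(1,|e^z|)$ to the two factors in (7), and to (8) written as two differences. As $a_i\le2/d$, this gives
$$|K_{ij}|\le CM^2g_ig_jW_0(i,j)\quad(i\ne j),\qquad|K_{ii}|\le CM^2g_iW_0(i,i).$$
By the table,
$$\sum_ig_ie^{-\lambda\varphi(i)/8}=O(N).\tag{9}$$
Also $D(i,j)\ge\frac12\min(s,1-s)$ in both models. Summing geometric series, for each $i$ we get
$$\sum_jg_je^{-\mu_0D(i,j)}=O(1+\lambda/\mu_0)=O(1+1/\rho).$$
Sum over $j$ using the better of these two bounds, and then over $i$ using (9). ∎

**Lemma 7.** *For $0\le\rho\le1$,*
$$K(\lambda,\rho\lambda)/N^2\le1+C\rho-\kappa\min(1,\rho\sqrt\lambda).$$

*Proof.* Let $\xi=\lambda$ and $\mu=\rho\lambda$. By (7), $K_{ij}\le w_iw_jW(i,j)$ for $i\ne j$. The factor in (8) equals $w_i^2+e^{-2\lambda a_i}(e^{\mu a_i}-1)$, which by convexity is at most $w_i^2+\rho w_i$. Also $W(i,i)\le e^{-\lambda\varphi(i)}$.

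Let $Y,Y'$ be independent vertices with $\mathbf P[Y=i]=\mathbf P[Y'=i]=w_ie^{-\lambda\varphi(i)}/N$. Then
$$\frac{K(\lambda,\mu)}{N^2}\le\frac\rho N+\mathbf Ee^{\mu\varphi(Y,Y')}\le\frac\rho N+\mathbf Ee^{\mu(\varphi(Y)+\varphi(Y'))/2}-\mathbf E\bigl[1-e^{-\mu D(Y,Y')}\bigr].$$
By (9) and $w_i\le2g_i$, we have $\mathbf Ee^{\lambda\varphi(Y)/2}=O(1)$. By convexity in $\rho$, the middle term is therefore at most $1+O(\rho)$.

It remains to see that $D(Y,Y')\ge\lambda^{-1/2}$ with probability bounded below. In the uniform model, each of the two windows $\frac12\pm[1,2]/\sqrt\lambda$ contains $Y$ with probability bounded below. In the regular model, the same holds for $[0,\frac14]$ and $[\frac34,1]$. When $Y$ and $Y'$ lie in different windows, the required inequality holds. ∎

### 3.3. The choice of parameters

Put
$$\nu:=\lambda N'(\lambda)/N,\qquad\beta:=\ln N-\nu.$$
Lemma 6 with $\mu=0$ gives $N(\xi)=O(N)$ for $|\xi-\lambda|\le\lambda/2$. So $\nu=O(1)$ by Cauchy's estimate, and $\beta$ is large.

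From now on, fix $\lambda\in[k,k^2]$ such that
$$\lambda/2-\ln N=(k-1)\beta.\tag{10}$$
Such a $\lambda$ exists, because the left side is the smaller one at $\lambda=k$ and the larger one at $\lambda=k^2$. An equivalent form of (10) is $\lambda=2(k\beta+\nu)$. Define
$$\hat c:=\frac{\lambda^k}{k^k\beta^{k-1}}=2^k\beta\Bigl(1+\frac\nu{k\beta}\Bigr)^k=2^k\Bigl(\ln N+O\Bigl(\frac{\nu^2}{\ln N}\Bigr)\Bigr).\tag{11}$$
The left side of (10) is $-\ln Z_d(\lambda)$. Hence (1) and (6) give
$$c_k^*\le\bigl(1+O(2^{-k})\bigr)\,\hat c.\tag{12}$$

The second moment computation will compare $K$ with
$$\Theta(\rho):=N^{2-\rho}\rho^{\beta\rho}=N\exp\bigl(\beta\psi(\rho)+(1-\rho)\nu\bigr),\qquad\psi(\rho):=1-\rho+\rho\ln\rho,$$
where $\Theta(0)=N^2$. Set $\varepsilon_k:=\exp(-k^{2/5})$.

**Lemma 8.**

*(a) For $0\le\rho\le5/4$, we have $K(\lambda,\rho\lambda)\le e^{\varepsilon_k}\Theta(\rho)$ and $\Gamma(\rho)=O(\Theta(\rho))$.*

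*(b) For $\rho\ge5/4$, we have $\Gamma(\rho)\le2e^{-\beta\rho/100}\,\Theta(\rho)$.*

*Proof.* (a) The case $\rho=0$ is clear. We split the rest into three ranges.

*Range $0<\rho\le N^{-1/2}$.* Let $A:=2\rho\ln N\ln(1/\rho)$. Since $N$ is large, we have $A\le N^{-1/2}\ln^2N<\kappa$ and $C\rho+\ln(N^2/\Theta)\le A$, with $C$ and $\kappa$ from Lemma 7. Thus $\Gamma=O(\Theta)$, and
$$K/\Theta\le\exp\bigl(A-\kappa\min(1,\rho\sqrt\lambda)\bigr).$$
The exponent can be positive only if $\ln(1/\rho)>\kappa\sqrt\lambda/(2\ln N)$. The last quantity is at least a constant times $\sqrt k/\ln k$. In that case $A\le\varepsilon_k$ for large $k$.

*Range $N^{-1/2}\le\rho\le3/4$.* By Lemma 6, both $K/N$ and $\Gamma/N$ are $O(1/\rho)$. If $\rho\le1/100$, then $1/\rho\le\sqrt N$, whereas $\psi(\rho)>0.94$ and so $\Theta/N\ge N^{0.9}$. If $\rho\ge1/100$, then $1/\rho$ is bounded, whereas $\Theta/N\ge e^{\beta\psi(3/4)-|\nu|}$ is large. In both cases $K\le\Theta$ and $\Gamma\le\Theta$.

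*Range $|\rho-1|\le1/4$.* Clearly $\Gamma=O(\Theta)$. The function $\rho\mapsto K(\lambda,\rho\lambda)/N$ is entire. By Lemma 6 it is $O(1)$ on the complex disc $|\rho-1|\le1/2$. Lemma 5 and Cauchy's estimate give
$$K(\lambda,\rho\lambda)/N=1+(1-\rho)\nu+O\bigl((1-\rho)^2\bigr).$$
Since $\psi(\rho)\ge(1-\rho)^2/3$ here and $\beta$ is large, this is at most $\Theta/N$.

(b) The function $\psi(\rho)/\rho$ increases for $\rho>1$ and exceeds $1/50$ at $5/4$. So $\Theta\ge Ne^{\rho(\beta/50-|\nu|)}\ge Ne^{\beta\rho/100}$, while $\Gamma\le2N$. ∎

## 4. 2-iSAT

In this section and the next, the distribution of $I$ is arbitrary, with $p>0$.

**Proposition 9.** *For $k=2$, the threshold exists and $c_2=c_2^*=1/(2p)$.*

The lower bound is the bicycle argument of Chvátal and Reed [12], which was adapted to the uniform model in [5] and to $v=\infty$ in [20]. We include it to cover all distributions.

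*Proof.* As $\lambda\to0$, we have $Z(\lambda)=1-p\lambda^2/2+O(\lambda^3)$, so $c_2^*\le1/(2p)$. By Proposition 4, it suffices to show that $m=\lfloor cn\rfloor$ random 2-clauses are whp satisfiable when $2cp<1$.

Say that two literal occurrences *conflict* if they have the same variable and disjoint intervals. By Helly's theorem for intervals, a formula is satisfiable if and only if one can select a literal from each clause without conflicts. Hence, in a minimal unsatisfiable subformula $F$, every literal conflicts with a literal of another clause.

Take a longest chain of distinct clauses $(\ell_1\vee\ell_1'),\dots,(\ell_r\vee\ell_r')$ of $F$ in which $\ell_i'$ conflicts with $\ell_{i+1}$ for all $i<r$. By maximality, both $\ell_1$ and $\ell_r'$ conflict with literals of the chain.

Suppose that the only additional conflict within the chain is between $\ell_1$ and $\ell_r'$. Then every cyclic shift is also a longest chain, so no literal of the chain conflicts with a literal of the rest of $F$. The rest has a conflict-free selection, by minimality. Adding $\ell_1,\dots,\ell_r$ to it shows that $F$ is satisfiable, a contradiction.

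So there are two additional conflicts that together involve both $\ell_1$ and $\ell_r'$. With the $r-1$ disjoint pairs of the chain, they form a forest with $r+1$ edges. The variables agree along these edges with probability $n^{-r-1}$. The expected number of such configurations is at most
$$\sum_{r\ge1}(2m)^r(2r)^4\,n^{-r-1}p^{r-1}=O_{c,p}(1/n).\qquad∎$$

## 5. Concentration of the hitting time

Let $k\ge3$, and fix $T\ge1$ with $T>c_k^*$. Let random $k$-clauses arrive according to a Poisson process of rate $n$. Let $H$ be the first time at which the formula is unsatisfiable, capped at $T$. Thus $\mathbf P[H>c]=P_n(c)$ for $c<T$.

Define $H_i$ in the same way, but ignoring all clauses that contain $\mathtt x_i$. Put
$$\Delta_i:=H_i-H\ge0,\qquad B:=(kT)^{k/(k-1)},\qquad\delta:=2B/n.$$

When $\mathtt x_i$ is put back, it can always be used to satisfy one clause. The next lemma shows that this suffices to square the failure probability. It is proved in Appendix A.1.

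**Lemma 10.** *Let $\pi$ be a probability measure, and let $\omega_a$ denote a Poisson process with intensity $a\pi$. Let $\mathcal B$ be a measurable family of finite configurations that is closed under removing points. Suppose that $0<u\le1$ and $\mathbf P[\omega_{a/u}\in\mathcal B]\ge e^{-2}$. Then there is a set $\mathcal H$ of "heavy" points such that*
$$a\pi(\mathcal H)=O(u)\qquad\text{and}\qquad\mathbf P[\omega_a\setminus\mathcal H\notin\mathcal B]=O(u^2).$$

**Lemma 11.** *Let $n$ be large in terms of $k$ and $T$. For $s>0$ and $0\le\theta\le1/(2\delta s)$,*
$$\mathbf E\bigl[e^{\theta H_i}\mathbf 1[\Delta_i>\delta s]\bigr]\le Cs^{-6/5}\,\mathbf Ee^{\theta H_i}.$$

*Proof.* We may assume $1\le s\le n$, since $\Delta_i\le T\le\delta n$. Put $u:=s^{-3/5}$ and $\tau:=kT/u$. Let $S_t\subseteq[0,1]^{n-1}$ be the solution set at time $t$ of the clauses avoiding $\mathtt x_i$. Let $\sigma$ be the first time at which $\mathrm{sur}_{k-1}(S_t,\tau)<e^{-2}$, capped at $T$. This is a stopping time, and $\sigma\le H_i$. If $\Delta_i>\delta s$, then either $H<\sigma$ or $H_i-\sigma>\delta s$.

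*The event $H<\sigma$.* Condition on all clauses avoiding $\mathtt x_i$, with their arrival times. This determines $\sigma$ and $H_i$. We may assume $\sigma>0$. Let $S$ be the value of $S_t$ just before time $\sigma$, so that $\mathrm{sur}_{k-1}(S,\tau)\ge e^{-2}$.

Consider the clauses that arrive by time $T$ and contain $\mathtt x_i$ exactly once, and delete that literal from each. The remainders form a Poisson process of random $(k-1)$-clauses on the other variables, with mean at most $kT$. Apply Lemma 10 with $a=kT$ and with $\mathcal B$ the collections that $S$ survives.

Call a clause arriving by time $T$ *special* if it has a heavy remainder or contains $\mathtt x_i$ more than once. The number of special clauses is Poisson with mean $O(u+k^2T/n)$. This is $O(u)$, because $u\ge n^{-3/5}$ and $n$ is large. So, except with probability $O(u^2)$, there is at most one special clause, and some point of $S$ satisfies all the remainders that are not heavy. Choosing $\mathtt x_i$ to satisfy the special clause then shows that $H\ge\sigma$. The conditional probability of $H<\sigma$ is therefore $O(u^2)=O(s^{-6/5})$.

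*The event $H_i-\sigma>\delta s$.* This requires $\sigma<T$. We have $\tau Q^{k-1}\le1+\tau^{k/(k-1)}Q^k$, so Lemma 3(a) gives
$$\mathrm{sur}_k\bigl(S_\sigma,\tau^{k/(k-1)}\bigr)\le e^{-1}.$$
Since $k\ge3$, we have $\tau^{k/(k-1)}\le Bs^{9/10}$. Clauses avoiding $\mathtt x_i$ arrive at rate at least $n/2$. Hence $S_\sigma$ survives those arriving in a later time interval of length $\ell:=\delta s^{9/10}$ with probability at most $e^{-1}$, independently for disjoint intervals.

Given the history up to $\sigma$, the probability of $H_i>\sigma+j\ell$ is thus at most $e^{-j}$. As $\theta\ell\le1/2$,
$$\mathbf E\bigl[e^{\theta H_i}\mathbf 1[H_i-\sigma>\delta s]\bigr]\le\mathbf Ee^{\theta\sigma}\sum_{j\ge\lfloor s^{1/10}\rfloor}e^{(j+1)/2-j}=O(s^{-6/5})\,\mathbf Ee^{\theta H_i}.\qquad∎$$

**Proposition 12.** *Let $k\ge3$.*

*(a) The threshold $c_k$ exists, and $c_k\le c_k^*$.*

*(b) Let $c<T$ and $0<\varepsilon\le1$. If $P_n(c)\ge e^{-\varepsilon n-o(n)}$, then $c_k\ge c-O(B\varepsilon^{1/6})$.*

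*Proof.* Sort the clauses into $n$ independent blocks according to their first variable. Then $H_i$ does not depend on block $i$. The Efron–Stein inequality and the modified logarithmic Sobolev inequality [9, Theorems 3.1 and 6.6] state that
$$\operatorname{Var}H\le\sum_i\mathbf E\Delta_i^2,\qquad\operatorname{Ent}(e^{\theta H})\le\sum_i\mathbf E\bigl[e^{\theta H}(e^{\theta\Delta_i}-1-\theta\Delta_i)\bigr],\tag{13}$$
where $\operatorname{Ent}(Y)=\mathbf E[Y\ln Y]-\mathbf EY\ln\mathbf EY$.

(a) In this part, constants may depend on $k$ and $T$. Lemma 11 with $\theta=0$, together with $\Delta_i\le T$, gives $\mathbf E\Delta_i=O(1/n)$ and $\mathbf E\Delta_i^2=O(n^{-6/5})$. So $\operatorname{Var}H=O(n^{-1/5})$.

Write $m_n:=\mathbf EH$. The variable $H_i$ is the capped hitting time for $n-1$ variables, with the arrival rate changed by a factor $1+O(1/n)$. Hence $|m_n-m_{n-1}|=O(1/n)$.

By Lemma 3(b), the hitting time for $n+n'$ variables stochastically dominates the minimum of independent hitting times for $n$ and $n'$ variables. The variance bound then gives
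$$m_{n+n'}\ge\min(m_n,m_{n'})-O\bigl(\min(n,n')^{-1/10}\bigr).$$
Splitting $j$ repeatedly into nearly equal halves and summing a geometric series, we get $m_{jn_0}\ge m_{n_0}-O(n_0^{-1/10})$, uniformly in $j\ge1$. Therefore $\liminf m_n\ge m_{n_0}-O(n_0^{-1/10})$ for every large $n_0$, and $m_n$ converges.

So $H$ converges in probability to a constant $c_k$. Proposition 4 gives $c_k\le c_k^*<T$, and thus $c_k$ is the threshold.

(b) Here all constants are absolute again. Let $\eta:=\theta\delta\in(0,\eta_0]$, where $\eta_0$ is a small constant. Lemma 11 with $s=1/(2\eta)$ shows that the event $\theta\Delta_i>1/2$ contributes at most half of $\mathbf Ee^{\theta H_i}$. So $\mathbf Ee^{\theta H_i}\le4\,\mathbf Ee^{\theta H}$.

The $i$th summand in the second inequality of (13) is at most $4\,\mathbf E[e^{\theta H_i}\min(\frac14,\theta^2\Delta_i^2)]$, which equals
$$4\int_0^{1/(2\eta)}2\eta^2s\;\mathbf E\bigl[e^{\theta H_i}\mathbf 1[\Delta_i>\delta s]\bigr]\,ds=O(\eta^{6/5})\,\mathbf Ee^{\theta H}.$$
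Consequently
$$\frac d{d\theta}\,\frac{\ln\mathbf Ee^{\theta H}}\theta=\frac{\operatorname{Ent}(e^{\theta H})}{\theta^2\,\mathbf Ee^{\theta H}}=O\bigl(n\delta^{6/5}\theta^{-4/5}\bigr).$$
Integrating from $0$ gives $\ln\mathbf Ee^{\theta(H-m_n)}=O(n\eta^{6/5})$. By Markov's inequality,
$$P_n(c)\le\exp\Bigl(-n\Bigl[\frac{\eta(c-m_n)}{2B}-O(\eta^{6/5})\Bigr]\Bigr).$$
The hypothesis now gives $c-c_k\le2B\bigl(\varepsilon/\eta+O(\eta^{1/5})\bigr)$. Take $\eta=\eta_0\varepsilon^{5/6}$. ∎

Propositions 9 and 12(a) prove Theorem 1.

## 6. The second moment of the Euler characteristic

We return to the assumptions and parameters of Section 3. Our goal is the following bound.

**Proposition 13.** *We have $P_n(\hat c)\ge e^{-\varepsilon_kn-o(n)}$.*

### 6.1. A signed count of cells

A *cell* of $[0,1]^n$ is a product $\mathbf x=x_1\times\dots\times x_n$ of cells of $[0,1]$, with sign $\operatorname{sg}(\mathbf x)=\prod_i\operatorname{sg}(x_i)$. The literal $\mathtt x_i\in I$ *covers* $\mathbf x$ if $x_i\subseteq I$. A random literal fails to cover $\mathbf x$ with probability $q(\mathbf x)$, and covers neither $\mathbf x$ nor $\mathbf y$ with probability $q(\mathbf x,\mathbf y)$, where
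$$q(\mathbf x)=\frac12+\frac1n\sum_i\varphi(x_i),\qquad q(\mathbf x,\mathbf y)=\frac12+\frac1n\sum_i\varphi(x_i,y_i).$$

For $h\colon\mathbb R\to\mathbb C$ and an integer $r\ge0$, define
$$\|h\|_r^2:=\sum_{\mathbf x,\mathbf y}\operatorname{sg}(\mathbf x)\operatorname{sg}(\mathbf y)\,h(q(\mathbf x))\,\overline{h(q(\mathbf y))}\;q(\mathbf x,\mathbf y)^r.$$
This equals $\mathbf E\bigl|\sum\operatorname{sg}(\mathbf x)h(q(\mathbf x))\bigr|^2$, where the sum runs over the cells covered by none of $r$ independent random literals. So $\|\cdot\|_r$ is a seminorm. This positivity is what lets us estimate signed sums. Put
$$[h]_j:=\Bigl(\frac{(\hat cn)^j}{j!}\Bigr)^{1/2}\|h\|_{kj}.$$

**Lemma 14.** *For every real-valued $h$,*
$$[h]_0^2\le P_n(\hat c)\sum_{j\ge0}[h]_j^2.$$

*Proof.* Take $\mathrm{Po}(\hat cn)$ random clauses. Call a cell *good* if every clause has a literal that covers it, and let
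$$X:=\sum_{\mathbf x\text{ good}}\operatorname{sg}(\mathbf x)\,e^{\hat cnq(\mathbf x)^k}\,h(q(\mathbf x)).$$
For $h(q)=e^{-\hat cnq^k}$, this is the Euler characteristic of the complex of good cells. For any $h$, if $X\ne0$ then a good cell exists, and the formula is satisfiable.

A cell $\mathbf x$ is good with probability $e^{-\hat cnq(\mathbf x)^k}$. Two cells are both good with probability
$$\exp\bigl(-\hat cn\,[\,q(\mathbf x)^k+q(\mathbf y)^k-q(\mathbf x,\mathbf y)^k\,]\bigr).$$
Hence $|\mathbf EX|=[h]_0$, and expanding $e^{\hat cnq(\mathbf x,\mathbf y)^k}$ gives $\mathbf EX^2=\sum_j[h]_j^2$. By Cauchy–Schwarz, $(\mathbf EX)^2\le\mathbf P[X\ne0]\,\mathbf EX^2$. ∎

### 6.2. Exponential weights

For $\xi\in\mathbb C$, let $h_\xi(q):=e^{-n\xi(q-1/2)}$. Note that $[h_\lambda]_0=N^n$. For $j\ge0$, put $\rho_j:=(j/(\beta n))^{(k-1)/k}$.

**Lemma 15.** *For all $\xi\in\mathbb C$ and $j\ge0$,*
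$$[h_\xi]_j^2\le\sqrt k\,N^{2n}\Bigl(\frac{K(\xi,\rho_j\lambda)}{\Theta(\rho_j)}\Bigr)^n.$$

*Proof.* For $\mu\ge0$, the following sum factorizes over the coordinates:
$$\sum_{r\ge0}\frac{(n\mu)^r}{r!}\|h_\xi\|_r^2=\bigl(e^{\mu/2}K(\xi,\mu)\bigr)^n.\tag{14}$$
All terms on the left are nonnegative. In particular, the case $n=1$ shows that $K(\xi,\mu)\ge0$. Taking $\mu=0$ proves the lemma for $j=0$.

For $j\ge1$, let $\rho=\rho_j$ and $\mu=\rho\lambda$, and keep only the term $r=kj$ in (14). By Stirling's formula, $(kj)!/j!\le\sqrt k\,(kj/e)^{kj}(e/j)^j$. Hence
$$[h_\xi]_j^2\le\sqrt k\,\Bigl(\frac{\hat c\,k^k(j/n)^{k-1}}{\mu^k}\Bigr)^je^{-(k-1)j}\bigl(e^{\mu/2}K(\xi,\mu)\bigr)^n.$$
The fraction equals $1$, by (11) and the definition of $\rho_j$. Moreover, by (10),
$$\frac{(k-1)j}n=(k-1)\beta\rho\,e^{(\ln\rho)/(k-1)}\ge(k-1)\beta\rho+\beta\rho\ln\rho=\frac\mu2+\ln\frac{\Theta(\rho)}{N^2}.$$
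Substituting this proves the lemma. ∎

### 6.3. Truncating the weight

Lemmas 8(a) and 15 control $[h_\lambda]_j$ when $\rho_j\le5/4$. To control larger $j$, we suppress the cells on which $q$ is too large.

*Proof of Proposition 13.* Let $V$ be a sum of $2n$ independent variables uniform on $[0,1]$. For an absolute constant $b$, to be chosen below, set
$$h(q):=h_\lambda(q)\;\mathbf P\bigl[V\le n\bigl(b-\lambda(q-\tfrac12)\bigr)\bigr].$$
For real $t\ne0$, define the function
$$R_t:=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=t}h_{\lambda(1+z)}\;e^{nbz}\Bigl(\frac{1-e^{-z}}z\Bigr)^{2n}\frac{dz}z.$$
The integral converges absolutely. Laplace inversion for the distribution function of $V$ gives $h=R_t$ for $t>0$. Moving the line across the pole at $0$ gives $h=h_\lambda+R_t$ for $t<0$.

Suppose that $t\ge-1/4$, $|t|\ge1/4$ and $1+t-\rho_j/2\ge1/8$. On the line of integration we then have
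$$\Bigl|\frac{1-e^{-z}}z\Bigr|\le\frac C{1+|z|},\qquad K\bigl(\lambda(1+z),\rho_j\lambda\bigr)\le C(1+|z|)^2\,\Gamma(\rho_j).$$
The second bound is Lemma 6, together with $\rho_j\le2|1+z|$. Apply the triangle inequality for $[\cdot]_j$ and Lemma 15. Since $\int(1+|z|)^{-n}|z|^{-1}|dz|=O(1)$, we obtain
$$[R_t]_j^2\le\sqrt k\,N^{2n}\Bigl(Ce^{2bt}\,\frac{\Gamma(\rho_j)}{\Theta(\rho_j)}\Bigr)^n,\tag{15}$$
with $C$ independent of $b$.

If $\rho_j\le5/4$, take $t=-1/4$. By Lemma 8(a), we can fix $b$ so large that the bracket in (15) is at most $1/4$. Then $[h-h_\lambda]_j\le k^{1/4}2^{-n}N^n$. For large $n$, Lemmas 8(a) and 15 now give
$$[h]_0\ge\tfrac12N^n,\qquad[h]_j^2\le4\sqrt k\,N^{2n}e^{\varepsilon_kn}.$$
There are $O_k(n)$ such indices $j$.

If $\rho_j>5/4$, take $t=\rho_j/2$. By Lemma 8(b), the bracket in (15) is at most $2Ce^{(b-\beta/100)\rho_j}$. This is at most $e^{-\rho_j}$, because $b$ and $C$ are absolute and $\beta$ is large. Since $n\rho_j\ge(j/\beta)^{(k-1)/k}$, these indices contribute $O_k(N^{2n})$ in total to $\sum_j[h]_j^2$.

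Altogether $\sum_j[h]_j^2=O_k(n)\,N^{2n}e^{\varepsilon_kn}$, and Lemma 14 finishes the proof. ∎

Boundedly many truth values need no signs. The next lemma is proved in Appendix A.2.

**Lemma 16.** *In the regular model with $v<v_0$ and $k$ large, put $\hat c:=2^k\ln v$. Then $c_k^*\le\hat c$ and $P_n(\hat c)\ge e^{-\varepsilon_kn-o(n)}$.*

*Proof of Theorem 2.* By (11), (12), Proposition 13 and Lemma 16, in every case we have
$$2^{k-1}\le\hat c=O(2^k\ln k),\qquad c_k^*\le(1+O(2^{-k}))\hat c,\qquad P_n(\hat c)\ge e^{-\varepsilon_kn-o(n)}.$$
Apply Proposition 12 with $T=k2^k$, so that $B=O(k^22^k)$. This yields
$$\bigl(1-O(k^2\varepsilon_k^{1/6})\bigr)\hat c\;\le\;c_k\;\le\;c_k^*\;\le\;\bigl(1+O(2^{-k})\bigr)\hat c.$$
The first assertion follows for large $k$. It remains to evaluate $\hat c/2^k$ up to $o(1)$.

For $v<v_0$, formula (4) is immediate. In the other cases we use (2), (6), (11) and
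$$\lambda=2k(\ln N+O(1))=O(k\ln k).$$

In the uniform model, $N\sim\sqrt{\pi\lambda/2}$. Hence $\ln N\sim\frac12\ln k$ and $\lambda\sim k\ln k$, which gives (3).

In the regular model, there are three cases.

- If $v\le\sqrt k$, then $\lambda/(2d)\ge\sqrt k/2$. So $N\sim v$ and $\nu\to0$.
- If $\sqrt k<v\le k$, then $N\to\infty$. So $\lambda/(2d)\to\infty$, and again $N\sim v$.
- If $v>k$, then $\ln N\sim\ln k$. So $\lambda\sim2k\ln k$ and $N\sim v(1-e^{-k\ln k/v})$.

In all three, $\nu^2/\ln N\to0$ and $N\sim v(1-k^{-k/v})$, uniformly in $v$. This gives (4). ∎

## 7. Conclusions and outlook

For large $k$, in the uniform and regular models, the threshold is governed by one function: the probability that a Poisson number of random intervals have a common point. The same function gives the exact threshold for $k=2$, whatever the distribution of the intervals.

Several questions remain. First, we have not determined $c_k$ exactly for any fixed $k\ge3$, and we do not expect it to equal $c_k^*$. Our constant $k_0$ is large and not explicit. For uniform 3-iSAT, Theorem 1 and [5] give only $2.3\le c_3<8.04$. An exact answer presumably needs an interval version of the full variational formula of [4].

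Second, the lower bound is not constructive. Can a polynomial-time algorithm solve uniform $k$-iSAT at densities of order $2^k\ln k$?

Third, the proof of Lemma 14 uses very little about intervals. It would be interesting to know whether a signed second moment also locates the threshold when the literals are subtrees of a tree, or convex sets in higher dimension.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 10

We use the Poisson chaos expansion [19], which says the following. Let $F(\omega_a)$ be square integrable. Write $\nabla_yF(\omega):=F(\omega+y)-F(\omega)$ for the effect of adding a point $y$, and put $T_j(y_1,\dots,y_j):=\mathbf E\,\nabla_{y_1}\cdots\nabla_{y_j}F(\omega_a)$. Then $F(\omega_a)=\sum_{j\ge0}F_j$ with orthogonal terms, where
$$F_0=\mathbf EF,\qquad F_1=\sum_{y\in\omega_a}T_1(y)-a\int T_1\,d\pi,\qquad\mathbf EF_j^2=\frac{a^j}{j!}\int T_j^2\,d\pi^{\otimes j}.$$

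Let $\tau:=a/u$ and $G:=\mathbf 1_{\mathcal B}/\mathbf P[\omega_\tau\in\mathcal B]$. Then $\mathbf EG(\omega_\tau)=1$ and $\mathbf EG(\omega_\tau)^2\le e^2$. Define $F(\omega):=\mathbf EG(\omega+\omega_{\tau-a})$. This function vanishes outside $\mathcal B$.

The variables $F(\omega_a)$ and $G(\omega_\tau)$ have the same kernels $T_j$, so $\mathbf EF_j^2=u^j\,\mathbf EG_j^2$. Also $\gamma:=-T_1$ is nonnegative, since $\mathcal B$ is closed under removing points. Hence
$$a\int\gamma^2\,d\pi\le e^2u,\qquad\mathbf E\bigl(F(\omega_a)-1-F_1\bigr)^2\le e^2u^2.\tag{16}$$

Let $\mathcal H:=\{\gamma>1/4\}$. Then $a\pi(\mathcal H)\le16e^2u$, which is the first claim. Put
$$Y:=\sum_{y\in\omega_a\setminus\mathcal H}\gamma(y)-a\int_{\mathcal H^c}\gamma\,d\pi,\qquad t:=4\ln(1/u).$$
For $0\le\gamma\le1/4$, we have $e^{t\gamma}-1-t\gamma\le16\gamma^2e^{t/4}=16\gamma^2/u$. Therefore
$$\mathbf Ee^{tY}=\exp\Bigl(a\int_{\mathcal H^c}(e^{t\gamma}-1-t\gamma)\,d\pi\Bigr)\le e^{16e^2},$$
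and $\mathbf P[Y\ge1/2]=O(e^{-t/2})=O(u^2)$.

Suppose that $\omega_a$ avoids $\mathcal H$ and lies outside $\mathcal B$. Then $F(\omega_a)=0$ and $F_1\ge-Y$. So either $Y\ge1/2$ or $F(\omega_a)-1-F_1\le-1/2$. By (16) and Chebyshev's inequality,
$$\mathbf P[\omega_a\cap\mathcal H=\emptyset,\ \omega_a\notin\mathcal B]=O(u^2).$$
The left side equals $e^{-a\pi(\mathcal H)}\,\mathbf P[\omega_a\setminus\mathcal H\notin\mathcal B]$, and $a\pi(\mathcal H)=O(1)$. This proves the second claim. ∎

### A.2. Proof of Lemma 16

By (2), $L(\lambda)\ge\lambda/2-\ln v$. Taking $\lambda=2k\ln v$ in (1) gives $c_k^*\le2^k\ln v=\hat c$.

Let $X$ be the number of the $v^n$ grid points that satisfy $\mathrm{Po}(\hat cn)$ random clauses. Then $\mathbf EX=1$. If two grid points differ in $\alpha n$ coordinates, a random literal is false at both with probability at most $\frac12(1-\alpha/v)$. Hence
$$\mathbf EX^2\le\sum_{\alpha\in\{0,1/n,\dots,1\}}\binom n{\alpha n}\frac{(v-1)^{\alpha n}}{v^n}\exp\bigl(n\,e^{-k\alpha/v}\ln v\bigr).$$
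The weights in front of the exponential sum to $1$. So, for large $k$, the terms with $\alpha\ge k^{-1/2}$ contribute at most $\exp(ne^{-\sqrt k/v}\ln v)\le e^{\varepsilon_kn}$.

A term with $\alpha<k^{-1/2}$ is at most
$$\exp\Bigl(n\bigl[\alpha\ln(ev/\alpha)-\tfrac13\min(1,k\alpha/v)\bigr]\Bigr).$$
For large $k$, the first summand in the square bracket is less than $1/3$. The bracket can therefore be positive only if $\ln(ev/\alpha)>k/(3v)$, and then it is at most $\varepsilon_k$. Thus $\mathbf EX^2\le(n+2)e^{\varepsilon_kn}$, and the lemma follows from $P_n(\hat c)\ge(\mathbf EX)^2/\mathbf EX^2$. ∎
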